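# Conditional Random Fields with Inexact Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The violation-fixing perceptron of Huang, Fayong and Guo (2012) converges under beam search, provided that some weight vector ranks every gold prefix first. On such data there is no noise, and greedy search would suffice. We remove separability and obtain guarantees for likelihood. Our "rescue" update costs one run of a randomized beam search. On arbitrary data, it trains that search to compete in log-loss with every conditional random field (CRF) evaluated by *exact* inference. The price of a finite beam is an explicit term that depends only on the competing CRF. Nothing is assumed about search errors at the weights visited in training. Consequently, a CRF with arbitrary non-local features can be learned in polynomial time, at the parametric rate up to a logarithm, whenever its true parameters satisfy the χ² condition used to analyze particle filters. What we learn is a search procedure: finding comparably good weights for exact inference is intractable unless NP = RP.

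## 1 Introduction

Training a CRF (Lafferty et al., 2001) requires a sum over all outputs, which non-local features make intractable. A common remedy is to sum over a beam and update early when the gold prefix is pruned (Andor et al., 2016). This heuristic has no likelihood guarantee, and approximate inference is known to derail learning (Kulesza and Pereira, 2007).

Huang et al. (2012) asked whether a learning algorithm can be changed so that its guarantees survive inexact search. For the perceptron they showed that updating on violations is enough, which justified the early update of Collins and Roark (2004). Two gaps remain. First, their beam separability condition implies greedy separability, so it does not weaken as the beam widens. Xu et al. (2009) allow a few wrong prefixes to outrank the gold one, but still need a margin on every example. Second, neither theory covers probabilistic models, where the output is uncertain given the input.

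For CRFs, the obstacle is that the learner must pass through weights at which search is poor, and there it can estimate neither the likelihood nor its gradient. We show that search only needs to be accurate *at the weights we compete with*. Our contributions are as follows.

- We define a probabilistic counterpart of a valid update. It implies a dimension-free online bound, and a batch bound whose number of passes is logarithmic in the norm of the weights (Section 3).

- We construct such an update. When the gold state falls off the beam, we put it back with the cutoff score and the average feature vector of the other survivors. This is valid for all weights, all data and every width $b\ge2$ (Section 4).

- We obtain our main result (Section 5). Let $q_{\mathbf w}$ be the output distribution of the search and $p_{\mathbf u}$ the exact CRF. For every sequence of examples, every $\mathbf u$ and every $\epsilon\in(0,1]$,
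$$
\mathbb E\sum_t\log\frac1{q_{\mathbf w_t}(y^{(t)}|x^{(t)})}\le(1+\epsilon)\sum_t\Big[\log\frac1{p_{\mathbf u}(y^{(t)}|x^{(t)})}+\sum_{i<n}\frac{\kappa^{(t)}_i}{b-1}\Big]+\frac{nR^2\|\mathbf u\|^2}{\epsilon}.
$$
Here $n$ is the output length and $R$ the feature diameter. The factor $\kappa_i^{(t)}$ measures how much later evidence raises the probability of the $i$th gold state under $\mathbf u$. The same update also handles the separable settings above.

- We show that the guarantee has to be about the search, and that some price for large $\kappa_i$ is unavoidable (Section 6).

## 2 CRFs and Beam Search

We use a notation that covers beam search with and without dynamic programming. Logarithms are natural. Running times count real arithmetic operations, including exp, log and random draws.

**Definition 1.** The **search graph** of an input $x$ has layers of states $S_0=\{\text{root}\},S_1,\dots,S_n=\{\text{sink}\}$, all reachable from the root. Each state other than the sink has between 1 and $A$ outgoing **actions**, which lead to the next layer. Parallel actions are allowed. Action $a$ has features $\phi(a)\in\mathbb R^d$. A **prefix** $z$ is a path from the root, and $\Phi(z)$ is the sum of its features. An **output** is a prefix of length $n$. The **CRF** with weights $\mathbf u$ is the distribution $p_{\mathbf u}(y|x)\propto e^{\mathbf u\cdot\Phi(y)}$ on outputs.

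The graph may be exponentially large, and we access it only by listing the actions of a state. Any feature map on prefixes fits this definition: take the prefix tree, identify its leaves, and let $\phi$ be the change in features.

For an example $(x,y)$, the **gold state** $g_i$ is the endpoint of $y_{[1:i]}$. The other states and prefixes are **wrong**. As in Huang et al. (2012), the **diameter** $R$ bounds $\|\Phi(y_{[1:i]})-\Phi(z)\|$ over all examples, all $i$, and all prefixes $z$ of length $i$.

Fix a width $b\ge2$ and write $k=b-1$.

> **Algorithm 1** Randomized beam search with weights $\mathbf w$.
>
> Start with the beam $\{\text{root}\}$, with score $\sigma(\text{root})=0$ and the empty path. For $i=1,\dots,n$:
>
> 1. **Expand.** For each action $a:v'\to v$ with $v'$ in the beam, set $s(a)=\sigma(v')+\mathbf w\cdot\phi(a)$. The states reached are the *candidates*.
> 2. **Merge.** For each candidate $v$, set $\sigma(v)=\log\sum e^{s(a)}$, summing over the expanded actions into $v$. Select one of them, $a:v'\to v$, with probability $e^{s(a)-\sigma(v)}$. The path of $v$ is the path of $v'$ followed by $a$.
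> 3. **Prune.** Give each candidate a *key*, equal to $\sigma(v)$ plus an independent exponential variable of mean 1. Keep the $b$ candidates with the largest keys. Let $\theta$ be the $(b+1)$th largest key. Set $\sigma(v)\leftarrow\max\{\sigma(v),\theta\}$ for each kept $v$.
>
> Return the path of the sink.

The $j$th largest of fewer than $j$ keys is $-\infty$, and keeping the top $j$ then means keeping all. Ties have probability zero. We write $q_{\mathbf w}(y|x)$ for the probability that Algorithm 1 returns $y$.

Step 3 is priority sampling (Duffield et al., 2007). If $\mathbf w$ is scaled up and prefix scores have no ties, the noise becomes negligible and we recover ordinary beam search. If no layer has more than $b$ states, we recover exact sampling from $p_{\mathbf w}$.

## 3 Valid Updates Suffice

A violation is useful because it points from the current weights toward every separator. We ask for the same property with respect to a loss function.

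**Definition 2.** An **update procedure** takes $(x,y,\mathbf w)$ and returns a random number $\ell\ge0$ and a random vector $\Delta$. It is **valid** for a loss $L(\mathbf u;x,y)$ if, for all $x,y,\mathbf w$:

- **(V1)** $\mathbb E\,e^{-\ell}=q_{\mathbf w}(y|x)$;
- **(V2)** $\mathbb E\,e^{\ell+(\mathbf w-\mathbf u)\cdot\Delta}\le e^{L(\mathbf u;x,y)}$ for every $\mathbf u$;
- **(V3)** $\|\Delta\|\le nR$ and $\mathbb E\|\Delta\|^2\le nR^2\,\mathbb E\,\ell$.

By Jensen's inequality, (V1) and (V2) give
$$
-\log q_{\mathbf w}(y|x)\;\le\;\mathbb E\,\ell\;\le\;L(\mathbf u;x,y)+(\mathbf u-\mathbf w)\cdot\mathbb E\,\Delta. \tag{1}
$$
Thus whenever the log-loss of the search exceeds $L(\mathbf u;x,y)$, the expected update points toward $\mathbf u$. The learners below never evaluate $L$.

### 3.1 Online Learning

The online learner starts at $\mathbf w_1=\mathbf 0$. On example $t$ it calls the update procedure and sets
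$$
\mathbf w_{t+1}=\mathbf w_t+\eta\Delta_t,\qquad \eta=\epsilon/(nR^2).
$$

**Theorem 1.** *Suppose the update is valid for $L$, and let $0<\epsilon\le1$. For every sequence of $T$ examples and every $\mathbf u$,*
$$
\mathbb E\sum_{t=1}^T-\log q_{\mathbf w_t}(y^{(t)}|x^{(t)})\le(1+\epsilon)\sum_{t=1}^TL(\mathbf u;x^{(t)},y^{(t)})+\frac{nR^2\|\mathbf u\|^2}{\epsilon}.
$$

*Proof.* Write $L_t=L(\mathbf u;x^{(t)},y^{(t)})$. Expanding the square and using (1) and (V3),
$$
\mathbb E\|\mathbf w_{t+1}-\mathbf u\|^2\le\mathbb E\|\mathbf w_t-\mathbf u\|^2+2\eta(L_t-\mathbb E\,\ell_t)+\eta\epsilon\,\mathbb E\,\ell_t.
$$
Summing over $t$ gives $(1-\epsilon/2)\sum_t\mathbb E\,\ell_t\le\sum_tL_t+\|\mathbf u\|^2/(2\eta)$. Now use $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$ and the first inequality in (1). □

### 3.2 Batch Learning

The exponential form of (V1) and (V2) gives tail bounds that do not depend on the size of the weights or of the dataset. A single noisy pass can therefore serve as a cutting plane.

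Let $D$ contain $m$ examples, and let $B\ge\rho:=1/(mnR)$ be a norm bound. Define
$$
N=\lfloor2d(d+1)\log(2B/\rho)\rfloor+1,\qquad
\mathcal W=\{\mathbf w\in(\rho/\sqrt d)\,\mathbb Z^d:\|\mathbf w\|\le2B\}.
$$
We use the standard ellipsoid step. Given an ellipsoid and a halfspace whose boundary passes through its center, it encloses their intersection in a new ellipsoid. The volume is multiplied by at most $e^{-1/(2(d+1))}$ (Grötschel et al., 1988).

> **Algorithm 2** Batch learner.
>
> Start with the ball of radius $2B$ about $\mathbf 0$. Repeat $N$ times, with $\mathbf c$ the current center:
>
> 1. If $\|\mathbf c\|>2B$, take an ellipsoid step with the halfspace $\{\mathbf v:(\mathbf v-\mathbf c)\cdot\mathbf c\le0\}$.
> 2. Otherwise make a *pass*. Round the coordinates of $\mathbf c$ toward zero to get $\mathbf w\in\mathcal W$. Run the update procedure independently on each example, and let $\bar\ell,\bar\Delta$ be the sums of its outputs. Stop if $\bar\Delta=\mathbf 0$. If not, take an ellipsoid step with $\{\mathbf v:(\mathbf v-\mathbf c)\cdot\bar\Delta\ge0\}$.
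>
> Return the weights $\hat{\mathbf w}$ of the pass with the smallest $\bar\ell$.

**Theorem 2.** *Suppose the update is valid for $L$. For every $D$ and every $\mathbf u$ with $\|\mathbf u\|\le B$, with probability at least $1-\delta$,*
$$
\sum_{(x,y)\in D}-\log q_{\hat{\mathbf w}}(y|x)\le\sum_{(x,y)\in D}L(\mathbf u;x,y)+2+2\log\frac{2N}\delta.
$$

*Proof.* Let $\lambda=\log(2N/\delta)$. Given the past, the runs in a pass are independent, so (V1) and (V2) multiply over examples. By Markov's inequality and a union bound, with probability at least $1-\delta$ every pass satisfies
$$
\sum_D-\log q_{\mathbf w}(y|x)\le\bar\ell+\lambda,\qquad
\bar\ell\le\sum_DL(\mathbf u;x,y)+(\mathbf u-\mathbf w)\cdot\bar\Delta+\lambda.
$$
Since we return the pass with the smallest $\bar\ell$, it suffices to find one pass with $(\mathbf u-\mathbf w)\cdot\bar\Delta\le2$.

A pass with $\bar\Delta=\mathbf 0$ qualifies. If there is none, the final ellipsoid has less volume than the ball of radius $\rho$ about $\mathbf u$. This ball lies inside the initial one, and step 1 discards none of its points. So some pass discards one of its points $\mathbf v$, meaning $(\mathbf v-\mathbf c)\cdot\bar\Delta<0$. For that pass, (V3) gives
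$$
(\mathbf u-\mathbf w)\cdot\bar\Delta\le(\|\mathbf u-\mathbf v\|+\|\mathbf c-\mathbf w\|)\,\|\bar\Delta\|\le2\rho\cdot mnR=2.\qquad\square
$$

The additive error in Theorem 2 is a total over the whole dataset.

### 3.3 Two Natural Updates That Fail

*Updating only on complete outputs* can fail to train the search. Take the binary prefix tree with gold output $y=1^n$. Let one feature indicate $z=y$, and let a second indicate that $z$ is a nonempty proper prefix of $y$. Large positive weights make the search nearly perfect. But the second feature vanishes on all outputs, so even exact CRF gradients leave its weight at zero. By symmetry, the search then finds $y$ with probability at most $b/2^{n-1}$.

*Fitting prefixes as if they were outputs* can fail to train the model. Take two disjoint paths of length 2 and a single feature. Its prefix values are $1$ and then $-1$ on the first path, and $0$ throughout the second. Whichever path is gold, the log-losses at the two lengths are $\log(1+e^w)$ and $\log(1+e^{-w})$ in some order. Both their sum and their maximum are minimized at $w=0$, regardless of the data.

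We should therefore learn from a prefix only to the extent that the search is in danger of losing it.

## 4 Rescue Update is Valid

### 4.1 The Update

> **Algorithm 3** Rescue update on $(x,y,\mathbf w)$.
>
> Run Algorithm 1, storing a vector $\psi(v)$ in place of each path. Start with $\psi(\text{root})=\mathbf 0$. When a merge selects $a:v'\to v$, set $\psi(v)=\psi(v')+\phi(a)$. Draw keys as before, but prune layer $i$ as follows.
>
> 1. Keep $g_i$ and the set $K$ of the $k$ wrong candidates with the largest keys.
> 2. Let $\theta$ be the $b$th largest key of a wrong candidate. Set $\sigma(v)\leftarrow\max\{\sigma(v),\theta\}$ for each kept $v$.
> 3. **Rescue.** If the key of $g_i$ is below $\theta$, set $\psi(g_i)\leftarrow\frac1k\sum_{v\in K}\psi(v)$.
>
> Return $\ell=\sigma(\text{sink})-\mathbf w\cdot\Phi(y)$ and $\Delta=\Phi(y)-\psi(\text{sink})$.

Like Algorithm 1, this takes $O(nbA)$ vector operations. A rescue affects $\Delta$ only if the rescued vector contributes to the vector that reaches the sink.

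From now on, $\sigma,\psi$ denote values just after merging, and $\sigma',\psi'$ denote values just after pruning. The first lemma is the unbiasedness of priority sampling.

**Lemma 1.** *Condition on the run of Algorithm 3 through the merge at layer $i$. For each wrong candidate $v$,*
$$
\mathbb E\big[\mathbf 1\{v\text{ kept}\}\,e^{\sigma'(v)-\sigma(v)}\big]=1.
$$
*Also, $\mathbb E\big[\mathbf 1\{\text{no rescue at layer }i\}\,e^{\sigma'(g_i)-\sigma(g_i)}\big]=1$.*

*Proof.* The key of $v$ exceeds a fixed $\tau$ with probability $e^{\sigma(v)-\max\{\sigma(v),\tau\}}$. For wrong $v$, fix the other wrong keys and let $\tau$ be the $k$th largest of them. Then $v$ is kept exactly when its key exceeds $\tau$, and in that case $\theta=\tau$. So the probability of being kept cancels the factor $e^{\sigma'(v)-\sigma(v)}$. For $g_i$, fix all wrong keys and take $\tau=\theta$. □

**Lemma 2.** *Algorithm 3 satisfies $\ell\ge0$, (V1) and (V3).*

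*Proof.* A *fault* is either a rescue, or a merge at some $g_i$ that selects an action other than $y_i$. Let $J$ be the number of faults.

Run Algorithms 1 and 3 with the same randomness. Until the first fault, they have the same beams, cutoffs and scores, and Algorithm 1 stores $y_{[1:i]}$ at $g_i$. At the first fault, Algorithm 1 loses the gold prefix for good. Hence $q_{\mathbf w}(y|x)=\Pr[J=0]$.

Draw the exponential noise of all wrong states in advance, and condition on it. This determines all beams and scores in Algorithm 3, and therefore $\ell$. The $2n$ possible faults are now independent. At layer $i$, the merge fault and the rescue are avoided with respective probabilities
$$
e^{\sigma'(g_{i-1})+\mathbf w\cdot\phi(y_i)-\sigma(g_i)}\qquad\text{and}\qquad e^{\sigma(g_i)-\sigma'(g_i)}.
$$
The product of all $2n$ probabilities telescopes to $e^{-\ell}$. This proves $\ell\ge0$ and (V1). Since $1-p\le-\log p$, it also gives $\mathbb EJ\le\mathbb E\,\ell$.

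For (V3), we claim that after $r$ rescues, each current $\psi(v)$ is within $rR$ of $\Phi(z)$ for some prefix $z$ ending at $v$. Merging preserves this. A rescue at layer $i$ averages vectors within $(r+1)R$ of $\Phi(y_{[1:i]})$, so it preserves the claim with $z=y_{[1:i]}$. Moreover, if no merge fault has occurred, the prefix for $g_i$ can be taken to be $y_{[1:i]}$.

Thus $\|\Delta\|/R$ is at most the number of rescues, plus one if there was a merge fault. There is no rescue at the sink, so $\|\Delta\|\le R\min\{n,J\}$. Hence $\mathbb E\|\Delta\|^2\le nR^2\,\mathbb EJ\le nR^2\,\mathbb E\,\ell$. □

### 4.2 The Beam Loss

The loss for which (V2) holds is given by the forward algorithm, with extra mass added at each gold state.

**Definition 3.** For a finite family $\beta=(\beta_v)$ of positive numbers, let
$$
M(\beta)=\inf_{\xi\ge0}\ \exp\Big(\frac1k\sum_v\xi_v\Big)\cdot\frac1k\sum_v\beta_ve^{-\xi_v}.
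$$
The empty family has $M=0$. Given $\mathbf u$ and $(x,y)$, set $\alpha'(\text{root})=1$. For $v\in S_i$, $i\ge1$, set
$$
\alpha(v)=\sum_{a:v'\to v}\alpha'(v')\,e^{\mathbf u\cdot\phi(a)},\qquad
\alpha'(v)=\begin{cases}\alpha(v)&v\ne g_i,\\ \alpha(g_i)+M\big(\alpha|_{S_i\setminus\{g_i\}}\big)&v=g_i.\end{cases}
$$
The **beam loss** is $L_b(\mathbf u;x,y)=\log\alpha(\text{sink})-\mathbf u\cdot\Phi(y)$.

Without $M$, this is the CRF log-loss. Taking $\xi=0$ shows that the added mass is at most $1/k$ times the wrong mass in the layer. Other choices of $\xi$ discount a few very strong rivals, which we use in Section 5.3.

**Theorem 3.** *The rescue update is valid for $L_b$.*

*Proof.* By Lemma 2, only (V2) remains. The idea is to rescore, under $\mathbf u$, the search that was run under $\mathbf w$. Define
$$
X(v)=e^{\sigma(v)+(\mathbf u-\mathbf w)\cdot\psi(v)},\qquad X'(v)=e^{\sigma'(v)+(\mathbf u-\mathbf w)\cdot\psi'(v)}.
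$$
Set $X(v)=0$ if $v$ is not a candidate, and $X'(v)=0$ if it is not kept. We prove by induction on the layer that
$$
\mathbb EX(v)\le\alpha(v),\qquad \mathbb EX'(v)\le\alpha'(v).
$$
At the root, $X'=\alpha'=1$.

1. *Merging.* Given the run through the previous layer, the expectation of $X(v)$ is
$$
\sum_{\text{expanded }a:v'\to v}e^{s(a)-\sigma(v)}\,e^{\sigma(v)+(\mathbf u-\mathbf w)\cdot(\psi'(v')+\phi(a))}=\sum_{a:v'\to v}X'(v')\,e^{\mathbf u\cdot\phi(a)}.
$$
So $\mathbb EX(v)\le\alpha(v)$.

2. *Pruning a wrong state.* Here $\psi$ does not change, so Lemma 1 gives $\mathbb EX'(v)=\mathbb EX(v)\le\alpha'(v)$.

3. *Pruning the gold state.* By Lemma 1, the event of no rescue contributes $\mathbb EX(g_i)\le\alpha(g_i)$ to $\mathbb EX'(g_i)$.

   On a rescue, $|K|=k$ and $\sigma(g_i)<\theta$. Therefore $\sigma'(g_i)=\theta\le\sigma'(v)$ for all $v\in K$. Since $\psi'(g_i)$ is the average of $\psi'$ over $K$,
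$$
X'(g_i)\le\prod_{v\in K}X'(v)^{1/k}.
$$
   Fix any deterministic $\xi\ge0$ indexed by the wrong states of $S_i$. Applying the AM–GM inequality to the numbers $X'(v)e^{-\xi_v}$, $v\in K$, gives
$$
\mathbf 1\{\text{rescue}\}\,X'(g_i)\le\exp\Big(\frac1k\sum_{v\ne g_i}\xi_v\Big)\cdot\frac1k\sum_{v\ne g_i}X'(v)e^{-\xi_v}.
$$
   Take expectations, apply part 2, and take the infimum over $\xi$. Rescues thus contribute at most $M(\alpha|_{S_i\setminus\{g_i\}})$, and $\mathbb EX'(g_i)\le\alpha'(g_i)$.

Finally, the definitions of $\ell$ and $\Delta$ give
$$
e^{\ell+(\mathbf w-\mathbf u)\cdot\Delta}=X(\text{sink})\,e^{-\mathbf u\cdot\Phi(y)},
$$
whose expectation is at most $e^{L_b(\mathbf u;x,y)}$. □

## 5 New Guarantees for Inexact Search

### 5.1 Arbitrary Data

It remains to compare the beam loss with the exact CRF loss. Fix $\mathbf u$ and $x$. Let $f_j$ be the distribution on prefixes of length $j$ proportional to $e^{\mathbf u\cdot\Phi(z)}$, so that $f_n=p_{\mathbf u}$. For $v\in S_i$ with $i\le j$, let $f_j(v)$ be the probability that such a prefix visits $v$.

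**Definition 4.** The **garden-path factors** of $\mathbf u$ on $(x,y)$ and its **width penalty** are
$$
\kappa_i=\max_{i<j\le n}\frac{f_j(g_i)}{f_i(g_i)},\qquad
\Gamma_b(\mathbf u;x,y)=\sum_{i=1}^{n-1}\log\Big(1+\frac{\kappa_i}{b-1}\Big).
$$

A large $\kappa_i$ means that the gold state looks much less likely at step $i$ than it does later. Uncertainty alone does not make it large: if the action scores are locally normalized, every $\kappa_i$ equals 1. Neither does large treewidth. Consider an Ising model on any graph, scoring each interaction once both of its spins are assigned. If the interactions crossing position $i$ have total absolute weight $C$, then $\kappa_i\le e^{2C}$.

**Theorem 4.** $\;0\le L_b(\mathbf u;x,y)+\log p_{\mathbf u}(y|x)\le\Gamma_b(\mathbf u;x,y)$.

*Proof.* Give each path the weight $\prod_ae^{\mathbf u\cdot\phi(a)}$. Let $Z_j$ be the total weight of paths from the root to layer $j$, and $Z_{ij}$ the total weight of paths from $g_i$ to layer $j$. Then $f_j(g_i)/f_i(g_i)=Z_iZ_{ij}/Z_j$.

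Put $\tau_j=\sum_{v\in S_j}\alpha(v)/Z_j$ and $\mu_i=\alpha'(g_i)-\alpha(g_i)$. Taking $\xi=0$ gives $0\le\mu_i\le\tau_iZ_i/k$. The forward recursion propagates each added mass linearly, so
$$
\tau_j=1+\sum_{0<i<j}\frac{\mu_iZ_{ij}}{Z_j}\le1+\sum_{0<i<j}\frac{\kappa_i}{k}\,\tau_i.
$$
By induction, $1\le\tau_j\le\prod_{0<i<j}(1+\kappa_i/k)$. The quantity to be bounded is $\log\tau_n$. □

**Theorem 5** (main theorem). *Use the rescue update at any width $b\ge2$.*

*(a) For every sequence of examples, every $\mathbf u$ and $0<\epsilon\le1$, the online learner satisfies*
$$
\mathbb E\sum_t-\log q_{\mathbf w_t}(y^{(t)}|x^{(t)})\le(1+\epsilon)\sum_t\Big[-\log p_{\mathbf u}(y^{(t)}|x^{(t)})+\Gamma_b(\mathbf u;x^{(t)},y^{(t)})\Big]+\frac{nR^2\|\mathbf u\|^2}\epsilon.
$$

*(b) For every dataset $D$ and every $\mathbf u$ with $\|\mathbf u\|\le B$, the batch learner makes at most $N=O(d^2\log(2mnRB))$ passes. With probability at least $1-\delta$,*
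$$
\sum_D-\log q_{\hat{\mathbf w}}(y|x)\le\sum_D\big[-\log p_{\mathbf u}(y|x)+\Gamma_b(\mathbf u;x,y)\big]+2+2\log\frac{2N}\delta.
$$

*Proof.* Combine Theorems 1–4. □

The bound in the introduction follows from $\log(1+s)\le s$. In particular, if the garden-path factors of $\mathbf u$ average at most $\kappa$ on the data, then any width $b\ge1+n\kappa/\epsilon$ makes the average penalty at most $\epsilon$. The learner does not need to know which vectors $\mathbf u$ have this property.

### 5.2 Data from a CRF

Now let the examples be i.i.d., with $x$ drawn from any distribution and $y\sim p_{\mathbf u}(\cdot|x)$. Here $R$ must bound the diameter over all possible examples. Define
$$
V=\sum_{i=1}^{n-1}V_i,\qquad V_i=\mathbb E_x\sum_{v\in S_i}\frac{f_n(v)^2}{f_i(v)}.
$$
Thus $V_i-1$ is the mean χ² divergence between the true marginal at layer $i$ and the forward distribution there. These divergences control the accuracy of a particle filter that is *given* the model (Golowich et al., 2026). We show that they also control learning it.

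**Theorem 6.** *If $\|\mathbf u\|\le B$, then with probability at least $1-3\delta$ the batch learner on $m$ examples satisfies*
$$
\mathbb E_x\,\mathrm{TV}\big(p_{\mathbf u}(\cdot|x),q_{\hat{\mathbf w}}(\cdot|x)\big)^2\le\frac{2\log(2N|\mathcal W|/\delta^2)+2}{m}+\frac n\delta\sqrt{\frac V{b-1}},
$$
*where $\log|\mathcal W|\le d\log(1+4mnRB\sqrt d)$.*

*Proof.* We first bound the penalty. We have
$$
\kappa_i\le\frac{f_n(g_i)}{f_i(g_i)}\cdot\sum_{j>i}\frac{f_j(g_i)}{f_n(g_i)}.
$$
Given $x$, the state $g_i$ equals $v$ with probability $f_n(v)$. So the two factors have means $V_i$ and $n-i$, and Cauchy–Schwarz gives $\mathbb E\sqrt{\kappa_i}\le\sqrt{nV_i}$. Since $\log(1+s)\le\sqrt s$,
$$
\mathbb E\,\Gamma_b\le\sum_i\sqrt{nV_i/k}\le n\sqrt{V/k}.
$$
By Markov's inequality and Theorem 5(b), with probability at least $1-2\delta$,
$$
\sum_D\log\frac{p_{\mathbf u}(y|x)}{q_{\hat{\mathbf w}}(y|x)}\le\frac{mn}\delta\sqrt{\frac Vk}+2+2\log\frac{2N}\delta. \tag{2}
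$$

The rest is the standard likelihood argument (see Zhang, 2006). Let $H(\mathbf w)=1-\mathbb E_x\sum_y\sqrt{p_{\mathbf u}(y|x)\,q_{\mathbf w}(y|x)}$. For fixed $\mathbf w$, the product $\prod_D\sqrt{q_{\mathbf w}/p_{\mathbf u}}$ has mean $(1-H(\mathbf w))^m\le e^{-mH(\mathbf w)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\mathbf w\in\mathcal W$ satisfies
$$
mH(\mathbf w)\le\log\frac{|\mathcal W|}\delta+\frac12\sum_D\log\frac{p_{\mathbf u}(y|x)}{q_{\mathbf w}(y|x)}.
$$
Apply this to $\hat{\mathbf w}$, substitute (2), and use $\mathbb E_x\mathrm{TV}^2\le2H$. The bound on $|\mathcal W|$ follows by counting the grid values in each coordinate. □

Width $b\ge1+m^2n^2V/\delta^2$ therefore gives the parametric rate $\tilde O(d/m)$. Training and sampling then take time polynomial in $m,n,d,A,V,1/\delta$ and $\log(2+RB)$. Because the dependence on $B$ is logarithmic, the true model may enforce nearly hard constraints with very large weights.

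### 5.3 Separable Data

The same update covers the earlier margin conditions.

**Theorem 7.** *Let $\|\mathbf u_0\|=1$, $\gamma_1>0$ and $\gamma_2\ge0$. Suppose that on every example, at every length $i$, the wrong prefixes $z$ satisfy*
$$
\mathbf u_0\cdot(\Phi(y_{[1:i]})-\Phi(z))\ge\gamma_1,
$$
*apart from at most $r$ exceptions, for which the left side is at least $-\gamma_2$. Suppose there are no exceptions at length $n$, and that*
$$
\gamma:=\gamma_1-\frac{r(\gamma_1+\gamma_2)}{b-1}>0.
$$
*Then the online learner with $\epsilon=1$, predicting with Algorithm 1, makes at most $2+nR^2\log^2(nA^nT)/\gamma^2$ mistakes in expectation over $T$ examples.*

*Proof.* Take $\mathbf u=\lambda\mathbf u_0$ with $\lambda\ge0$, and let $c_i=\alpha'(g_i)e^{-\mathbf u\cdot\Phi(y_{[1:i]})}$. Then $1=c_0\le c_1\le\dots\le c_n=e^{L_b}$. Let $Z(v)$ be the total weight of prefixes ending at $v$. Induction on $i$ gives $\alpha(v)\le c_{i-1}Z(v)$ and $\alpha'(v)\le c_iZ(v)$ for $v\in S_i$. At $v=g_i$, the second bound holds because $Z(g_i)\ge e^{\mathbf u\cdot\Phi(y_{[1:i]})}$.

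No exceptional prefix ends at $g_i$, since completing it with the rest of $y$ would give an exception at length $n$. In Definition 3, set $\xi_v=\lambda(\gamma_1+\gamma_2)$ at the at most $r$ endpoints of exceptional prefixes, and $\xi_v=0$ elsewhere. After this discount, every wrong prefix weighs at most $e^{-\lambda\gamma_1}$ times the gold prefix. The exponential prefactor in $M$ is at most $e^{\lambda(\gamma_1-\gamma)}$. There are at most $A^n$ wrong prefixes of length $i$, so
$$
c_i\le c_{i-1}(1+A^ne^{-\lambda\gamma}),\qquad\text{and hence}\qquad L_b\le nA^ne^{-\lambda\gamma}.
$$
Choose $\lambda=\log(nA^nT)/\gamma$. Apply Theorems 1 and 3, and bound each mistake probability $1-q$ by $-\log q$. □

The case $r=0$ is the beam separability of Huang et al. (2012). The general case is the beam margin of Xu et al. (2009), with the last step separated so that the gold output is actually returned. Their theorem needs $b>r(1+\gamma_2/\gamma_1)$, and ours needs one more slot. On such data, their perceptron bounds of the form $R^2/\gamma^2$ are sharper than ours.

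## 6 Limits of the Guarantee

Our theorems compare the learned *search* $q_{\hat{\mathbf w}}$ with an exact CRF. One might hope that the learned CRF $p_{\hat{\mathbf w}}$ is also good. No efficient learner can promise this, even on easy data.

**Theorem 8.** *Consider instances consisting of one beam-separable example with polynomial-time computable features and $R=1$. Suppose some $\mathbf u$ of polynomial norm has $p_{\mathbf u}(y|x)\ge0.99$ and all $\kappa_i\le2$. Unless NP = RP, no randomized polynomial-time algorithm finds, on all such instances and with probability at least $2/3$, weights $\mathbf w$ with $p_{\mathbf w}(y|x)\ge2^{-n/2}$.*

*Proof.* Let $F$ be a Boolean formula in $h\ge2$ variables with a unique satisfying assignment $\mathbf s^*\in\{\pm1\}^h$. Finding $\mathbf s^*$ for all such formulas in randomized polynomial time implies NP = RP (Valiant and Vazirani, 1986).

Set $n=2h+4$ and use a prefix tree with two actions at the root. One starts the gold output, which never branches again. The other is followed by an assignment $\mathbf s$ ($h$ steps), an index $j\in\{1,\dots,h\}$ (one step), and $n/2$ free bits. Thus $A=h$.

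Features lie in $\mathbb R^{h+1}$, with basis $\mathbf e_0,\dots,\mathbf e_h$. Gold prefixes have $\Phi=\mathbf 0$. A complete wrong output whose assignment satisfies $F$ has $\Phi=-s_j\mathbf e_j$. Every other wrong prefix has $\Phi=-\mathbf e_0$.

Under $\mathbf u=\lambda(1,\mathbf s^*)$, every wrong prefix has score $-\lambda$. With $\lambda=\log(100A^n)$, the gold prefix has $f_i$-probability at least $0.99$ for every $i$. So the instance has the stated properties.

If $w_js_j^*\le0$ for some $j\ge1$, then $2^{n/2}$ wrong outputs score at least as high as $y$, and $p_{\mathbf w}(y|x)<2^{-n/2}$. The signs of any successful $\mathbf w$ therefore reveal $\mathbf s^*$. □

A polynomial dependence on $V$ is also necessary when the graph is a black box. Take the binary prefix tree, with a single feature that fires on one complete output, chosen uniformly and afresh for each input. A large weight puts almost all the CRF's probability on that output, and $V\le\sum_{i<n}2^i<2^n$. A procedure that examines $Q$ actions returns that output with probability at most $(Q+1)/2^n$. So $\Omega(V)$ work can be necessary even when $\mathbf u$ is known.

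## 7 Related Work and Discussions

**Learning with beam search.** The plan of isolating a validity condition and then designing updates that meet it comes from Huang et al. (2012). Continuing after an error and averaging over the beam come from LaSO (Daumé and Marcu, 2005; Xu et al., 2009). The rescue update differs by keeping the wrong hypotheses and deferring each correction, so that the rest of the search decides how much it counts. Negrinho et al. (2018) prove regret bounds without separability. Their bounds concern surrogate losses on the beams collected during training, whereas our benchmark is an exact likelihood that does not depend on the learner's run.

**Learning with approximate sampling.** The closest likelihood guarantee we know is that of Domke (2015). It requires a given set of parameters, all of which mix rapidly, together with a way to project onto that set. We need a condition at one unknown parameter vector, and our iterates need not satisfy it. Olmin et al. (2024) use conditional particle filters to train unnormalized models, and Lawson et al. (2022) and Zhao et al. (2024) learn prefix scores for particle filters. To our knowledge, these methods have no polynomial-time guarantee under a condition on the target alone.

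**Particle filters.** We claim no novelty for Algorithm 1. Related samplers appear in Fearnhead and Clifford (2003), Shah and Kroese (2018) and Kool et al. (2019). Forcing one path to survive is the conditional particle filter of Andrieu et al. (2010). For a fixed model, analogues of (V1) and of the product bound in Theorem 4 appear in Andrieu et al. (2018) and Huggins and Roy (2019).

The new ingredient is the vector $\psi$ together with (V2): one search at $\mathbf w$ yields an inequality for every other $\mathbf u$. Once that is available, Theorem 1 follows the usual analysis of online gradient descent with self-bounding gradients (Zinkevich, 2003; Srebro et al., 2010).

## 8 Conclusions

We have shown that a randomized beam search can be trained, using only beam search, to compete with exact CRFs on arbitrary data. The required width depends on the garden paths of the competing model, whatever search errors occur during training. Our results assume linear scores and one gold derivation per example, and we have not tested the update experimentally. Latent derivations, and the best dependence of the width on $n$, remain open.

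## References

Andor, D., C. Alberti, D. Weiss, A. Severyn, A. Presta, K. Ganchev, S. Petrov, and M. Collins. 2016. Globally normalized transition-based neural networks. In *ACL*.

Andrieu, C., A. Doucet, and R. Holenstein. 2010. Particle Markov chain Monte Carlo methods. *JRSS B*, 72(3).

Andrieu, C., A. Lee, and M. Vihola. 2018. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2).

Collins, M. and B. Roark. 2004. Incremental parsing with the perceptron algorithm. In *ACL*.

Daumé, H. and D. Marcu. 2005. Learning as search optimization: Approximate large margin methods for structured prediction. In *ICML*.

Domke, J. 2015. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. arXiv:1509.08992.

Duffield, N., C. Lund, and M. Thorup. 2007. Priority sampling for estimation of arbitrary subset sums. *JACM*, 54(6).

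Fearnhead, P. and P. Clifford. 2003. On-line inference for hidden Markov models via particle filters. *JRSS B*, 65(4).

Golowich, N., F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. 2026. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Huang, L., S. Fayong, and Y. Guo. 2012. Structured perceptron with inexact search. In *NAACL-HLT*, 142–151.

Huggins, J. H. and D. M. Roy. 2019. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1). arXiv:1503.00966.

Kool, W., H. van Hoof, and M. Welling. 2019. Stochastic beams and where to find them. In *ICML*.

Kulesza, A. and F. Pereira. 2007. Structured learning with approximate inference. In *NIPS*.

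Lafferty, J., A. McCallum, and F. Pereira. 2001. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*.

Lawson, D., A. Raventós, A. Warrington, and S. Linderman. 2022. SIXO: Smoothing inference with twisted objectives. arXiv:2206.05952.

Negrinho, R., M. R. Gormley, and G. J. Gordon. 2018. Learning beam search policies via imitation learning. In *NeurIPS*.

Olmin, A., J. Lindqvist, L. Svensson, and F. Lindsten. 2024. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688.

Shah, R. and D. P. Kroese. 2018. Without-replacement sampling for particle methods on finite state spaces. *Statistics and Computing*, 28.

Srebro, N., K. Sridharan, and A. Tewari. 2010. Smoothness, low noise and fast rates. In *NIPS*.

Valiant, L. and V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

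Xu, Y., A. Fern, and S. Yoon. 2009. Learning linear ranking functions for beam search with application to planning. *JMLR*, 10:1571–1610.

Zhang, T. 2006. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5).

Zhao, S., R. Brekelmans, A. Makhzani, and R. Grosse. 2024. Probabilistic inference in language models via twisted sequential Monte Carlo. arXiv:2404.17546.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
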